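# Nearly Linear Time Current Flow Group Closeness Maximization with Reduction Factor 0.751(1 − 2/k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The current flow closeness centrality (CFCC) of a node group $S$ in an $n$-node graph is $n/f(S)$, where $f(S)$ is the total resistance distance from all nodes to $S$. Greedy algorithms for choosing $k$ nodes are measured by the reduction of $f$ from its value at the best single node, with a slack of $1+\epsilon$ in that baseline. Their guaranteed factor is $1-\frac{k}{k-1}\frac1{\mathrm e}-\epsilon$. In the same measure, we obtain the factor $0.751(1-2/k)$ with high probability, for every connected unweighted graph and every $k\ge3$. It exceeds the greedy guarantee for $k\ge10$, and it exceeds $3/4$ for $k>1502$. On a graph with $m$ edges the running time is $\tilde O(\epsilon^{-2}m)$, independent of $k$. The algorithm combines the roots of a weighted random spanning forest with greedy selection. We prove that these two methods cannot both be at their worst on one instance.

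**Index Terms.** Centrality, resistance distance, approximation algorithms, random spanning forests.

## I. Introduction

Many network tasks ask for a small group of nodes that the rest of the network can reach easily. Resistance distance measures this accessibility through all paths. Li et al. [1] used it to define CFCC for node groups, and proved that finding the best group of size $k$ is NP-hard. They also gave a greedy algorithm with factor $1-\frac{k}{k-1}\frac1{\mathrm e}-\epsilon$ and running time $\tilde O(k\epsilon^{-2}m)$. Xia and Zhang [2] later reached the same factor by sampling spanning forests, with large speedups in experiments.

Both results have two limitations. Their running times grow linearly with $k$, and their factors stay below $1-1/\mathrm e\approx0.632$. The second limitation comes from an analysis that uses only diminishing returns. Such an analysis also applies to maximum coverage, where beating $1-1/\mathrm e$ by a constant is NP-hard [3].

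**Contributions.** We address both limitations through the structure of electrical networks. Let $g$ denote the reduction in total resistance, and let $T$ be an optimal group. We define an *overlap* $\Xi(T)\ge0$, a weighted count of closed walks that visit several nodes of $T$. Our results are as follows, with small error terms omitted from the first two.

- FORESTSELECT optimizes the weights of a random spanning forest and returns its roots. With at most $|T|+1$ nodes, its expected reduction is at least $\frac34\big(g(T)+\Xi(T)/36\big)$ (Theorem III.5).
- GREEDYSELECT is a batched greedy algorithm. With at most $|T|$ nodes, its expected reduction is at least $\frac56\big(g(T)-2\Xi(T)\big)$ (Theorem IV.2).
- HYBRIDCFCM combines them. On connected unweighted graphs with $k\ge3$, it satisfies the inequality in the main theorem of [2] with factor $0.751(1-2/k)$, in time $\tilde O(\epsilon^{-2}m)$ (Theorem V.1).

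As in [1], [2], the factor concerns the reduction of $f$, and is not a ratio of centralities. Our results are theoretical, and the hidden constants are large.

## II. Preliminaries

### A. Notations

For matrices, $\ge$ is the entrywise order and $\succeq$ is the semidefinite order. The matrix $A_{-S}$ is $A$ without the rows and columns in $S$. We write $\tilde a\approx_\delta a$ if $(1-\delta)a\le\tilde a\le(1+\delta)a$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

Throughout, $\delta\le10^{-3}$ is a small absolute constant, fixed in Section V. Constants in running times may depend on $\delta$. Constants in error terms do not.

### B. Group Centrality and Its Maximization

Let $G=(V,E)$ be a connected, simple, undirected and unweighted graph, with degrees $d_v$ and Laplacian $L$. For nonempty $S\subseteq V$, put $f(S)=\mathrm{Tr}\big((L_{-S})^{-1}\big)$. Current flow closeness maximization (CFCM) asks for a set $S^*$ of size $k$ that minimizes $f$. We denote the best single node by $u^*$. For single nodes, $f(v)=\mathrm{Tr}(L^\dagger)+nL^\dagger_{vv}$ [1].

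### C. Grounded Laplacians and Closed Walks

Fix a nonempty set $R$ of nodes that are already grounded. Put $U=V\setminus R$, $M=L_{-R}$ and $\Gamma=M^{-1}$. For $S\subseteq U$, let $\Gamma^S$ be $(M_{-S})^{-1}$ padded with zeros. The *gain* and the *marginal gain* are
$$g(S)=f(R)-f(R\cup S)=\mathrm{Tr}(\Gamma-\Gamma^S),\qquad \Delta(v,S)=g(S\cup\{v\})-g(S).$$

Give a walk $u_0,\dots,u_j$ in $U$, with $j\ge0$, the weight $\prod_{i=0}^j d_{u_i}^{-1}$. By the Neumann series, $\Gamma^S_{uw}$ is the total weight of walks from $u$ to $w$ that avoid $S$. So $g(S)$ is the weight of the closed walks that meet $S$. It follows that $g$ is monotone and submodular. It also follows that a uniformly random $b$-subset $S'$ of $S$ satisfies
$$\mathbb E\,g(S')\ge \frac b{|S|}\,g(S).\tag{1}$$

Cut a walk at its first and last visits to a node $v\notin S$. This shows that the walks from $u$ to $w$ that avoid $S$ and visit $v$ have total weight
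$$\Gamma^S_{uv}\Gamma^S_{vw}/\Gamma^S_{vv}.\tag{2}$$
In particular, $\Delta(v,S)=\|\Gamma^Se_v\|^2/\Gamma^S_{vv}$. This number lies in $[1/n,n^2]$, since $\Gamma^S_{vv}\ge1/d_v$ and $\mathrm{Tr}\,\Gamma\le n^2$.

**Definition II.1 (Overlap).** Let $T\subseteq U$, and consider a closed walk that meets $T$. It is a *crossing* if its first and last nodes in $T$ differ. It has *type $t$* if both equal $t$. A walk of type $t$ is a *detour* if it also visits another node of $T$. Let $\mathrm{cr}(T)$ and $\mathrm{de}(T)$ be the total weights of crossings and detours. The overlap of $T$ is
$$\Xi(T)=5\,\mathrm{cr}(T)+\mathrm{de}(T).$$

### D. Tools

We use three known facts.

**Estimation.** Symmetric diagonally dominant systems with $O(m)$ nonzero entries can be solved to inverse polynomial accuracy in time $\tilde O(m)$ [4]. For any matrix $A$, multiplying $A^\top$ by $O(\delta^{-2}\log n)$ random vectors gives $\delta$-approximations of all $\|Ae_v\|^2$ with high probability [5].

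Write $M=B^\top B$, where $B$ is the incidence matrix restricted to $U$. Then $\Gamma_{vv}=\|B\Gamma e_v\|^2$ and $g(S)=\|B(\Gamma-\Gamma^S)\|_F^2$. As in [1], [6], time $\tilde O(m)$ therefore suffices to estimate $g(S)$, or all $\Delta(v,S)$, or the diagonal of $(M+X)^{-1}$ for a diagonal $X\ge0$. Every nonzero quantity that we estimate lies between $n^{-O(1)}$ and $n^{O(1)}$, so solver errors are negligible.

**Spanning trees.** In a connected weighted graph with $O(m)$ edges, a spanning tree can be drawn with probability proportional to the product of its weights, up to total variation distance $\zeta$, in time $O(m\log m\log(m/\zeta))$ [7, Theorem 2].

**Bernoulli sums.** Let $\pi_j$ be the distribution of a sum of independent Bernoulli variables. Newton's inequalities give $(j+1)\pi_{j+1}\pi_{j-1}\le j\pi_j^2$. Every mode differs from the mean by less than one [8]. Hence $\pi_b\le\pi_{b-1}$ whenever the mean is at most $b-1$.

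We analyze an idealized run, in which tree sampling is exact and a failed estimate is replaced by the exact value. The real run can be made to agree with it with probability at least $1-1/(2n)$, and is stopped if it exceeds the time bound.

### E. State-of-the-art Method

**Algorithm Design.** The algorithms of [1], [2] start from an approximately best single node. They then add a node of approximately largest marginal gain $k-1$ times. The main theorem of [2] states that the resulting set $S_k$ satisfies
$$(1+\epsilon)f(u^*)-f(S_k)\ \ge\ \rho\,\big((1+\epsilon)f(u^*)-f(S^*)\big)\tag{3}$$
with high probability, where $\rho=1-\frac k{k-1}\frac1{\mathrm e}-\epsilon$.

**Performance Discussion.** The time bound of [2] is $\tilde O(k\epsilon^{-2}n\tau^2d_{\max}^{2\tau+2})$, where $\tau$ is the diameter, and it assumes properties of real-world graphs. Since $n\le d_{\max}^{\tau+1}$ for $n\ge3$, this expression is at least $kn^3$, although the observed running times are much smaller. The bound $\tilde O(k\epsilon^{-2}m)$ of [1] needs no such assumption.

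## III. Algorithm Based on Forest Roots

This section replaces a node group by a vector of conductances to the ground. We first round such a vector to a group (Lemma III.1). We then derive node scores that bound the gain of every group (Lemmas III.2–III.4). Finally, we use the scores to find a good vector.

### A. Soft Grounding and Its Rounding

For a positive vector $x\in\mathbb R^U$, put $X=\mathrm{diag}(x)$ and
$$\Gamma^x=(M+X)^{-1},\qquad g(x)=\mathrm{Tr}(\Gamma-\Gamma^x),\qquad y_v=x_v\Gamma^x_{vv},\qquad \mu(x)=\sum_vy_v.$$
Let $\mathcal M=X^{-1/2}MX^{-1/2}$. For a function $\phi(\lambda)$ on $(0,\infty)$, write $[\phi]=X^{-1/2}\phi(\mathcal M)X^{-1/2}$. Then
$$\Gamma=[1/\lambda],\qquad\Gamma^{cx}=[1/(\lambda+c)],\qquad[\phi]X[\phi']=[\phi\phi'],$$
and $\phi\le\phi'$ implies $[\phi]\preceq[\phi']$.

Merge $R$ into one node, and join each $v\in U$ to it by an extra edge of weight $x_v$. Draw a weighted spanning tree. Its *root set* $S$ consists of the nodes whose extra edges are used. By the matrix-tree theorem, the probability of $S$ is proportional to $\det(M_{-S})\prod_{v\in S}x_v$.

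> **Algorithm 1: ROUNDROOTS$(x,b)$**
> 1. Draw $\lceil1/\delta\rceil$ independent root sets. If any has size $b$, return the first such set.
> 2. Otherwise draw a fresh root set. Return it if its size is at most $b$, and return a uniformly random $b$-subset of it if not.

**Lemma III.1.** Suppose $\mu(x)\le b-1$ and $b\le|U|$. Let $g_b$ be the largest gain of $b$ nodes. Algorithm 1 takes time $\tilde O(m)$, and its expected gain is at least $g(x)-\delta g_b$.

*Proof.* Expansion along the diagonal gives
$$\det(M+\theta X)=\sum_S\theta^{|S|}\det(M_{-S})\prod_{v\in S}x_v.$$
Apply this also to $M+\zeta hh^\top$, for an arbitrary vector $h$, and differentiate at $\zeta=0$. If $\lambda_i$ are the eigenvalues of $\mathcal M$, we obtain
$$\mathbb E\,\theta^{|S|}=\prod_i\frac{\lambda_i+\theta}{\lambda_i+1},\qquad \mathbb E\big(\theta^{|S|}\Gamma^S\big)=\big(\mathbb E\,\theta^{|S|}\big)\Big[\frac1{\lambda+\theta}\Big].$$
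So $|S|$ is distributed as a sum of independent Bernoulli variables with means $1/(1+\lambda_i)$, and its mean is $\mu(x)$. Also $\mathbb E\,g(S)=g(x)$.

Let $\pi_j=\Pr(|S|=j)$, and let $\pi^{(i)}_j$ be the distribution of the sum without its $i$th term. The number $\pi_b$ is a convex combination of $\pi_b^{(i)}$ and $\pi^{(i)}_{b-1}$, and the latter is at least the former. Hence $\pi_b^{(i)}\le\pi_b$.

Now compare coefficients of $\theta^b$. In an eigenbasis of $\mathcal M$, the matrix $X^{1/2}\,\mathbb E(\Gamma^S\mid|S|=b)\,X^{1/2}$ is diagonal with entries $\pi_b^{(i)}/(\pi_b(1+\lambda_i))$. Thus $\mathbb E(\Gamma^S\mid|S|=b)\preceq\Gamma^x$, and a set returned in step 1 has expected gain at least $g(x)$.

By (1), truncation in step 2 loses at most $(g_b/b)\,\mathbb E(|S|-b)_+$ in expectation. Newton's inequalities and $\pi_b\le\pi_{b-1}$ give $(j+1)\pi_{j+1}\le b\pi_j$ for $j\ge b$. Therefore
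$$\mathbb E(|S|-b)_+=\sum_{j\ge b}(j+1-b)\pi_{j+1}\le b\sum_{j\ge b}(\pi_j-\pi_{j+1})=b\pi_b.$$
The overall loss is at most $(1-\pi_b)^{1/\delta}\pi_bg_b\le\delta g_b$. ∎

### B. Scores That Bound Every Group

Define
$$\psi(\lambda)=\frac12\Big(1+\frac{\lambda-1}{50}\Big)^{-25},\qquad \Phi=\Big[\frac1{\lambda+\psi}\Big],\qquad \sigma_v=\frac{\|\Phi e_v\|^2}{\Gamma^x_{vv}}.$$
Bernoulli's inequality, with exponents $-25$ and $25$, gives
$$\frac{3-\lambda}4\le\psi\le\frac1{1+\lambda},\qquad\text{and hence}\qquad \frac34(1+\lambda)\le\lambda+\psi\le1+\lambda.\tag{4}$$

For a matrix $C\in\mathbb R^{U\times U}$ with rows $C_t$, put
$$F(C)=2\,\mathrm{Tr}(C^\top\Gamma)-\mathrm{Tr}(C^\top\Gamma C)+\frac16\sum_{t\ne t'}\Gamma_{tt'}\langle C_t,C_{t'}\rangle.$$

**Lemma III.2.** For every nonempty $T\subseteq U$, some $C\ge0$ whose rows vanish outside $T$ satisfies $F(C)\ge g(T)+\Xi(T)/36$.

*Proof.* We construct column $u$ of $C$ as a vector indexed by $T$. The matrix $\Theta=(\Gamma_{TT})^{-1}$ is the Schur complement of $M$ onto $T$, so its off-diagonal entries are nonpositive.

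Let $c=\Theta\,\Gamma_{Tu}$. Cutting walks at their first visit to $T$ shows that $c_t\ge0$ is the weight of the walks from $u$ that end upon first meeting $T$, at $t$, with the last factor omitted. Thus $c_t\Gamma_{tt'}c_{t'}$ is the weight of closed walks at $u$ whose first and last nodes in $T$ are $t$ and $t'$. Moreover, $1/\Theta_{tt}=\Gamma^{T\setminus\{t\}}_{tt}$. The crossings and detours that start at $u$ therefore weigh
$$\mathrm{cr}_u=\sum_{t\ne t'}c_t\Gamma_{tt'}c_{t'},\qquad \mathrm{de}_u=\sum_tc_t^2\big(\Gamma_{tt}-1/\Theta_{tt}\big).$$

Put $h_t=c_t/\Theta_{tt}$ and $b=c-\Theta h$. Then $b_{t'}=-\sum_{t\ne t'}\Theta_{t't}h_t\ge0$. Since $h^\top\Theta h\le\sum_t\Theta_{tt}h_t^2=c^\top h$, we have
$$b^\top\Gamma_{TT}b\le c^\top\Gamma_{TT}c-c^\top h=\mathrm{cr}_u+\mathrm{de}_u.$$
Using $b_{t'}\ge-\Theta_{t't}h_t$ and $\Gamma_{TT}\Theta=I$, we also have
$$\sum_{t\ne t'}c_t\Gamma_{tt'}b_{t'}\ge\sum_tc_th_t(\Gamma_{tt}\Theta_{tt}-1)=\mathrm{de}_u.$$
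Take $c+b/6$ as column $u$. Its contribution to $F$ is at least
$$c^\top\Gamma_{TT}c-\tfrac1{36}(\mathrm{cr}_u+\mathrm{de}_u)+\tfrac16\big(\mathrm{cr}_u+\tfrac13\mathrm{de}_u\big).$$
Summing over $u$ proves the claim. ∎

**Lemma III.3.** For every positive $x$ and every nonempty $T\subseteq U$,
$$g(T)+\frac{\Xi(T)}{36}\le\frac43\,g(x)+\sum_{t\in T}\sigma_t-\sum_vy_v\sigma_v.$$

*Proof.* Let $N=[\psi/\lambda]\succeq0$. By (4), $\Gamma-N\succeq\Gamma^x$.

Write $\psi=\omega\,(49/(49+\lambda))^{25}$, where $\omega=\frac12(50/49)^{25}<5/6$. A geometric sum gives
$$\Gamma-N=(1-\omega)\Gamma+\omega\sum_{i=0}^{24}\Gamma^{49x}\big(49X\Gamma^{49x}\big)^i.$$
All matrices on the right are entrywise nonnegative, so $\Gamma-N\ge\Gamma/6$.

Take $C$ from Lemma III.2. Use $\Gamma-N\succeq\Gamma^x$ on the diagonal and $\Gamma-N\ge\Gamma/6$ off the diagonal. This gives
$$F(C)\le2\,\mathrm{Tr}(C^\top\Gamma)-\mathrm{Tr}(C^\top NC)-\sum_{t\in T}\Gamma^x_{tt}\|C_t\|^2.$$
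Put $Z=X\Phi$ and $\alpha=\mathrm{Tr}(Z^\top NZ)$. We have $NZ=\Gamma-\Phi$ and $\mathrm{Tr}(C^\top NC)\ge2\,\mathrm{Tr}(C^\top NZ)-\alpha$. Hence
$$F(C)\le\alpha+\sum_{t\in T}\big(2\langle C_t,\Phi e_t\rangle-\Gamma^x_{tt}\|C_t\|^2\big)\le\alpha+\sum_{t\in T}\sigma_t.$$
Finally, $\sum_vy_v\sigma_v=\mathrm{Tr}(\Phi X\Phi)$, so (4) yields
$$\alpha+\sum_vy_v\sigma_v=\mathrm{Tr}\Big[\frac1{\lambda(\lambda+\psi)}\Big]\le\frac43\,\mathrm{Tr}\Big[\frac1{\lambda(1+\lambda)}\Big]=\frac43\,g(x).\qquad∎$$

**Lemma III.4.** There is an absolute constant $C_0$ such that $\sigma_v\le C_0\min\{\Delta(v,\varnothing),\,n/x_v\}$. If all $x_v$ lie between $n^{-O(1)}$ and $n^{O(1)}$, then $\delta$-approximations of $\mu(x)$ and of all $\sigma_v$ can be computed in time $\tilde O(m)$.

*Proof.* The function $\lambda+\psi(\lambda)$ has no complex zero with $\mathrm{Re}\,\lambda\ge0$. Such a zero would have $|\lambda|=|\psi|<1$. Then $|\arg\psi|\le25/49$, so $\mathrm{Re}(\lambda+\psi)>0$, a contradiction.

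The rational function $1/(\lambda+\psi)$ vanishes at infinity. By partial fractions it equals $\int_0^\infty w(\theta)\mathrm e^{-\lambda\theta}d\theta$, where $|w(\theta)|\le c_1\mathrm e^{-c\theta}$ for absolute constants $c_1$ and $c\in(0,1]$. The off-diagonal entries of $-\mathcal M$ are nonnegative, so $[\mathrm e^{-\lambda\theta}]\ge0$. It follows that $|\Phi_{uv}|\le c_1\Gamma^{cx}_{uv}$. Since $\Gamma^x\succeq c\,\Gamma^{cx}$,
$$\sigma_v\le\frac{c_1^2}{c}\cdot\frac{\|\Gamma^{cx}e_v\|^2}{\Gamma^{cx}_{vv}}.$$
As in (2), the last fraction is the weight of the closed walks through $v$ when each $d_u$ is replaced by $d_u+cx_u$. So it is at most $\Delta(v,\varnothing)$. It is also at most $n/(cx_v)$, because $\Gamma^{cx}_{uv}\le\Gamma^{cx}_{vv}$ by the maximum principle and $\Gamma^{cx}\preceq(cX)^{-1}$.

For the computation, note that $\Phi^{-1}=M+\frac12X(50\,\Gamma^{49x}X)^{25}$ can be applied with 25 solves. By (4), it lies between $\frac34(M+X)$ and $M+X$ in the semidefinite order. Richardson iteration preconditioned by $M+X$ therefore applies $\Phi$ with $O(\log n)$ solves. The estimates now follow from Section II-D. ∎

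### C. Algorithm Design and Analyses

Algorithm 2 raises each conductance according to its score. When the expected number of roots is too large, it shrinks all conductances instead. Here $C_1$ is a sufficiently large absolute constant.

> **Algorithm 2: FORESTSELECT$(R,q,\Lambda)$**
> 1. Set $x_v\leftarrow\delta/n^2$ for all $v$, $W\leftarrow2C_0\Lambda$ and $J\leftarrow\lceil C_1\delta^{-3}\ln(n/\delta)\rceil$.
> 2. Repeat $J$ times:
>    - Compute $\tilde\mu\approx_\delta\mu(x)$.
>    - If $\tilde\mu>(1-\delta)q$, set $x\leftarrow(1-\delta)x$.
>    - Otherwise record $x$, compute $\tilde\sigma_v\approx_\delta\sigma_v$, and set $x_v\leftarrow x_v(1+\delta\tilde\sigma_v/W)$ for all $v$.
> 3. Choose a recorded $x$ uniformly at random, and return ROUNDROOTS$(x,q+1)$.

**Theorem III.5.** Let $1\le q<|U|$ and $\Lambda\ge\max_v\Delta(v,\varnothing)$. Let $T$ have the largest gain among sets of size $q$. Algorithm 2 runs in time $\tilde O(m)$ and returns a set $S$ with $|S|\le q+1$ and
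$$\frac43\,\mathbb E\,g(S)\ge(1-O(\delta))\,g(T)+\frac{\Xi(T)}{36}-\delta^2q\Lambda.$$

*Proof.* There are $O(\log n)$ iterations, so all $x_v$ stay between $n^{-O(1)}$ and $n^{O(1)}$. The time bound follows from Lemmas III.1 and III.4.

Suppose $p$ iterations record and $p'$ iterations shrink. Every recorded vector has $\mu(x)\le q$, and every shrunk vector has $\mu(x)\ge(1-2\delta)q$. Let $\Sigma$ be the sum of $\sum_vy_v\sigma_v$ over the recorded vectors.

The potential $\ln\det(M+X)-\ln\det M$ is nonnegative and starts at no more than $\delta$. It is concave in $x$, with partial derivatives $\Gamma^x_{vv}$. Bounding each of its changes by the linear term gives
$$(1-2\delta)\,qp'\le1+(1+\delta)\Sigma/W.\tag{5}$$
By Lemma III.4, $(1+\delta)\sigma_v\le W$. So the right side of (5) is at most $1+qp$. This implies $p'\le2(p+1)$, and hence $p\ge J/4$.

Lemma III.4 and $\Lambda\ge1/n$ also show that an iteration adds at most $n^2$ to $x_v$. Thus $\ln x_v$ grows by $O(\log(nJ/\delta))$ in total. We have $\ln(1+a)\ge(1-\delta)a$ for $0\le a\le\delta$, so
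$$\frac{\delta(1-\delta)^2}{W}\sum_{\rm recorded}\sigma_v-\frac{\delta p'}{1-\delta}\le O(\log(nJ/\delta)).$$
Substitute (5) and divide by $p$. For large enough $C_1$, every $v$ satisfies
$$\frac1p\sum_{\rm recorded}\sigma_v\le(1+O(\delta))\frac{\Sigma}{pq}+\delta^2\Lambda.$$

Sum this over $T$, and average Lemma III.3 over the recorded vectors. The last display in the proof of that lemma gives $\sum_vy_v\sigma_v\le\frac43g(x)$. We obtain
$$g(T)+\frac{\Xi(T)}{36}\le\Big(\frac43+O(\delta)\Big)\mathbb E\,g(x)+\delta^2q\Lambda.$$
By (1), any $q+1$ nodes have gain at most $2g(T)$. Lemma III.1 now completes the proof. ∎

## IV. Algorithm Based on Greedy Selection

Theorem III.5 exceeds $3/4$ only when the overlap is substantial. This section shows that greedy selection handles the other case. A greedy choice does harm when it takes gain away from several optimal nodes at once. We show that such a choice must lie on many crossings or detours (Lemma IV.1), and then sum over all choices.

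### A. Effect of One Selection

Fix a nonempty $T\subseteq U$, a set $S\subseteq U$ and a node $v\in U\setminus S$. Draw a closed walk that avoids $S$ and visits $v$, with probability proportional to its weight. Let $p_t$ be the probability that it has type $t$. Let $P_{\rm cr}$ and $P_{\rm de}$ be the probabilities of a crossing and of a detour.

**Lemma IV.1.** Suppose $\Delta(t,S)\le\frac{145}{144}\Delta(v,S)$ for all $t\in T$. Then there are numbers $o_t\in[0,p_t]$ for which the quantities
$$o=\sum_to_t,\qquad o'=o-\max_to_t,\qquad z=\max\big\{0,\min\{o-0.34,\ o'-0.2\}\big\}$$
satisfy $z+\sum_t(p_t-o_t)\le9P_{\rm cr}+2P_{\rm de}$.

*Proof.* If $v\in T$, take $o_v=p_v$ and $o_t=0$ for $t\ne v$. Then $z=0$, and every walk of a type other than $v$ is a detour. So assume $v\notin T$, and put $\kappa=145/144$.

Cut the walk at its first and last visits to $v$. This gives a first leg, a middle part and a last leg. Given the starting node $u$, the first leg and the reversed last leg are independent and identically distributed. The middle part is independent of $u$ and of both legs. It consists of a geometric number of independent excursions from $v$.

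This has a consequence that we call *renewal*. Given that the first node of $T$ on the middle part is $t$, delete all excursions up to and including the first one that meets $T$. The remaining walk has the original distribution.

Call the set of nodes of $T$ on a part its *trace*. We use the following quantities.

- Given $u$, a leg has empty trace with probability $a_0$, and trace $\{t\}$ with probability $a_t$. Put $a=\sum_{t\in T}a_t$.
- With expectations over $u$, put $Q_t=\mathbb E\,a_t^2$, $Q=\sum_tQ_t$ and $\nu=\mathbb E\,a^2-Q\ge0$.
- The first node of $T$ on the middle part is $t$ with probability $r_t$. By reversal, the same holds for the last node. Put $r=\sum_tr_t$ and $\eta=\kappa r+\nu$.

Call the walk *plain* if each leg has a trace of size at most one. Let $o_t$ be the probability that it is plain and has type $t$. Then $o_t\ge Q_t$.

*Step 1: $(1-r)Q\le\kappa r$.* Fix $t\in T\setminus S$, and put $K=\Gamma^{S\cup(T\setminus\{t\})}$. Let $\beta\ge1-r$ be the probability that the middle trace is contained in $\{t\}$.

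A first leg with trace $\{t\}$, followed by such a middle part, is a walk from $u$ to $v$ with trace $\{t\}$. So (2) gives $\Gamma^S_{uv}a_t\beta\le K_{ut}K_{tv}/K_{tt}$. The starting node equals $u$ with probability $(\Gamma^S_{uv})^2/(\Gamma^S_{vv}\Delta(v,S))$. Squaring and summing over $u$ yields
$$\beta^2Q_t\le\frac{\sum_uK_{ut}^2/K_{tt}}{\Delta(v,S)}\cdot\frac{K_{tv}^2}{K_{tt}\Gamma^S_{vv}}.$$
The first factor is at most $\Delta(t,S)/\Delta(v,S)\le\kappa$. The second is the probability that the middle trace equals $\{t\}$, which is at most $r_t\beta$ by renewal. Hence $(1-r)Q_t\le\kappa r_t$, and we sum over $t$.

*Step 2: $\eta\ge Q/(1+Q)$ and $\eta\ge o^2/4$.* We have $r\le\eta$, and Step 1 gives $(1-r)\mathbb E\,a^2\le\eta$. So $(1-\eta)Q\le\eta$, which is the first bound.

The second bound is trivial unless $\eta<1/4$. In that case, bound $o$ by the probability that the walk is plain and meets $T$. Using $a_0\le1-a$, and then the triangle inequality in $L^2$, we get
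$$o\le\mathbb E\big((a_0+a)^2-(1-r)a_0^2\big)\le1-(1-r)\mathbb E(1-a)^2\le1-\big(\sqrt{1-\eta}-\sqrt\eta\big)^2\le2\sqrt\eta.$$

*Step 3: Counting crossings and detours.* A walk that is not plain is a crossing or a detour. Let $\nu_0$ be the probability of such a walk, so that $\nu_0\ge\sum_t(p_t-o_t)$. Among plain walks, the following events are disjoint, where $t\ne t'$.

1. The legs have different nonempty traces. These are crossings, of total probability $\nu$.
2. Both legs have trace $\{t'\}$, and the middle part meets $T$ first at $t$. These are detours, of probability $r_tQ_{t'}$.
3. The first leg has trace $\{t'\}$, the last leg has empty trace, and the middle part meets $T$ last at $t$. These are crossings, of probability $r_t\,\mathbb E(a_{t'}a_0)$.
4. The first leg has empty trace, the middle part meets $T$ first at $t$, and the renewal deletion leaves a walk of type $t'$. These are crossings, of probability $r_t\xi_{t'}$. Here $\xi_{t'}$ is the probability of a plain walk of type $t'$ whose first leg has empty trace.

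Since $o_{t'}\le Q_{t'}+\mathbb E(a_{t'}a_0)+\xi_{t'}$, we obtain
$$9P_{\rm cr}+2P_{\rm de}\ge2\nu_0+9\nu+\sum_tr_t\sum_{t'\ne t}(9o_{t'}-7Q_{t'}).$$
This proves the lemma if $z=0$. Otherwise put $\ell=z+0.2\le o'$ and $h=\max\{2\ell,\ 9\ell-7Q\}\le9$. Each inner sum is at least $h$, so the right side is at least $\nu_0+h\eta/\kappa$. It remains to prove $h\eta\ge\kappa z$.

*Step 4: $h\eta\ge\kappa z$.* Note that $\kappa=\frac{29}{16}\cdot\frac59$. If $Q\le\ell/4$, the second bound of Step 2 gives $h\eta\ge\frac{29}{16}(z+0.2)(z+0.34)^2$. This suffices, because
$$(z+0.2)(z+0.34)^2=(z-0.14)^2(z+1.16)+0.5568z+0.000384\ge\tfrac59z.$$
If $Q>\ell/4$, put $\theta=\min\{1,Q/\ell\}\in[\frac14,1]$. The first bound of Step 2 gives
$$h\eta\ge\theta(9-7\theta)\frac{\ell^2}{1+\ell}\ge\frac{29}{16}\cdot\frac{\ell^2}{1+\ell}.$$
The inequality $\ell^2/(1+\ell)\ge\frac59(\ell-0.2)$ is equivalent to $(2\ell-1)^2\ge0$. ∎

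### B. Algorithm Design and Analyses

Algorithm 3 makes its picks in batches, so that it needs only polylogarithmically many estimates. A node *passes* if a fresh $\delta$-approximation of its marginal gain is at least $(1-\delta)^2\gamma$, where $\gamma$ is the current threshold. Repeated picks are allowed and count toward $q$.

> **Algorithm 3: GREEDYSELECT$(R,q)$**
>
> Set $S\leftarrow\varnothing$ and $\gamma\leftarrow n^2$. Repeat steps 1–3, and return $S$ as soon as $q$ picks have been made.
> 1. Let $A$ be the set of nodes that pass.
> 2. While $A\ne\varnothing$, run a *phase*:
>    - Set $j\leftarrow0$.
>    - Pick $1+\lfloor\delta j\rfloor$ independent uniform nodes of $A$. Add them to $S$, and add their number to $j$. Let $A'$ be the set of nodes of $A$ that now pass.
>    - Repeat the previous step until $|A'|<(1-\delta)|A|$. Then set $A\leftarrow A'$.
> 3. Set $\gamma\leftarrow(1-\delta)\gamma$.

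Let $v_i$ be the $i$th pick, let $\gamma_i$ be its threshold, and put $S_i=\{v_1,\dots,v_i\}$.

**Theorem IV.2.** For $1\le q\le|U|$, Algorithm 3 runs in time $\tilde O(m)$ and has the following properties.

(a) $\Delta(v,S_{i-1})\le\gamma_i$ for all $v$ and $i$.

(b) $\mathbb E\sum_i\gamma_i\le(1+O(\delta))\,\mathbb E\,g(S_q)$.

(c) Every $T\subseteq U$ of size $q$ satisfies $\big(\frac65+O(\delta)\big)\mathbb E\,g(S_q)\ge g(T)-2\Xi(T)$.

*Proof.* A node that fails to pass has marginal gain below $(1-\delta)\gamma$, and marginal gains never increase. This proves (a). It follows that $\gamma\ge1/n$ throughout, so there are $O(\log n)$ thresholds. Each threshold has $O(\log n)$ phases, and each phase has $O(\log n)$ batches. This proves the time bound.

Call a node *good* if its current marginal gain is at least $(1-3\delta)\gamma$, and *bad* otherwise. A node is good at the moment it passes. Call a pick *safe* if at least $(1-\delta)|A|$ nodes of $A$ are good just before it.

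Safety is determined by the past, and a safe pick is bad with conditional probability at most $\delta$. In each phase, all picks up to and including the first pick of the last batch are safe. So the unsafe picks form at most a $\delta$ fraction of the phase. Consequently,
$$\mathbb E\sum_{v_i\ \rm bad}\gamma_i\le2\delta\,\mathbb E\sum_i\gamma_i.\tag{6}$$
The thresholds of the good picks sum to at most $g(S_q)/(1-3\delta)$, which proves (b).

For (c), fix a run, and measure all gains, weights and thresholds in units of $\gamma_q$. Let $w_t(i)$ be the weight of the closed walks of type $t$ that avoid $S_i$. Then $\sum_tw_t(0)=g(T)-\mathrm{cr}(T)$, and $w_t(i-1)\le\gamma_i$ by (a). Define the convex, $1$-Lipschitz function
$$\varphi(w)=\begin{cases}0,&w\le1,\\ \frac54(w-1)^2,&1\le w\le\frac75,\\ w-\frac65,&w\ge\frac75.\end{cases}$$
It satisfies $w\le\frac65+\varphi(w)$. Checking its last two pieces shows that, for $\gamma\ge1$,
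$$0.34\,\gamma\varphi'(\gamma)\le\tfrac65(\gamma-1),\qquad \varphi(\gamma)+0.2\,\gamma\varphi'(\gamma)\le\tfrac65(\gamma-1).\tag{7}$$

The potential $\sum_t\varphi(w_t(i))$ is zero at $i=q$. A bad pick decreases it by at most $\gamma_i$.

Consider a good pick, and put $\Delta_i=\Delta(v_i,S_{i-1})\le\gamma_i$. Lemma IV.1 applies, since $1/(1-3\delta)\le145/144$. Each $w_t$ decreases by $\Delta_ip_t$. We charge the part $\Delta_i(p_t-o_t)$ at slope $1$, and the part $\Delta_io_t$ at slope $\varphi'(\gamma_i)$. For the node with the largest $o_t$, we may instead charge $\varphi(\gamma_i)$, which bounds its entire term. The potential therefore decreases by at most
$$\Delta_i\sum_t(p_t-o_t)+\min\big\{\Delta_i\varphi'(\gamma_i)\,o,\ \ \varphi(\gamma_i)+\Delta_i\varphi'(\gamma_i)\,o'\big\}.$$
Either $o\le0.34+z$ or $o'\le0.2+z$. By (7) and Lemma IV.1, the decrease is at most
$$\tfrac65(\gamma_i-1)+\Delta_i(9P_{\rm cr}+2P_{\rm de}).$$

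Here $\Delta_iP_{\rm cr}$ is the weight of the crossings that meet $S_i$ but avoid $S_{i-1}$. These weights sum to at most $\mathrm{cr}(T)$, and likewise for detours. Summing over all picks gives
$$g(T)-\mathrm{cr}(T)\le\frac65\sum_i\gamma_i+\sum_{v_i\ \rm bad}\gamma_i+9\,\mathrm{cr}(T)+2\,\mathrm{de}(T).$$
This inequality is homogeneous, so it also holds in the original units. Taking expectations and applying (6) and (b) proves (c). ∎

## V. The Combined Algorithm

Algorithm 4 first chooses a nearly optimal single node. It then spends at most a $\delta$ fraction of the budget on greedy picks, which makes the parameter $\Lambda$ of Theorem III.5 small. Finally, it runs both methods on the remaining problem.

> **Algorithm 4: HYBRIDCFCM$(G,k,\epsilon)$**
> 1. Compute $(\epsilon/3)$-approximations of all $L^\dagger_{vv}$, and let $s$ have the smallest estimate.
> 2. Set $q_0\leftarrow\lfloor\delta(k-2)\rfloor$ and $q\leftarrow k-2-q_0$.
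> 3. Repeat $\Theta(\delta^{-1}\log n)$ times, independently:
>    - Run GREEDYSELECT$(\{s\},q_0+1)$. Let $P$ be the set of its first $q_0$ picks, and let $\Lambda$ be the threshold of its last pick. Set $R\leftarrow\{s\}\cup P$.
>    - Set $S_{\rm F}\leftarrow$ FORESTSELECT$(R,q,\Lambda)$ and $S_{\rm G}\leftarrow$ GREEDYSELECT$(R,q)$.
>    - Keep $R\cup S_{\rm F}$ and $R\cup S_{\rm G}$ as candidates.
> 4. Compute a $\delta$-approximation of $f(s)-f(S)$ for every candidate $S$. Return the best candidate, padded arbitrarily to size $k$.

**Theorem V.1.** Let $G$ be a connected, simple, undirected and unweighted graph. Let $3\le k\le n$ and $0<\epsilon<1$. Algorithm 4 runs in time $\tilde O(\epsilon^{-2}m)$. With probability at least $1-1/n$, it returns a set $S_k$ of size $k$ such that
$$(1+\epsilon)f(u^*)-f(S_k)\ \ge\ 0.751\Big(1-\frac2k\Big)\big((1+\epsilon)f(u^*)-f(S^*)\big).$$

*Proof.* Step 1 takes time $\tilde O(\epsilon^{-2}m)$ by the estimation method of Section II-D, and it gives $f(s)\le(1+\epsilon)f(u^*)$. The other steps take time $\tilde O(m)$. Every candidate has at most $1+q_0+(q+1)=k$ nodes.

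Let $g^*$ be the largest gain of $k-2$ nodes over the grounded set $\{s\}$. Applying (1) to $S^*\setminus\{s\}$ gives
$$g^*\ge(1-2/k)\big(f(s)-f(S^*)\big).\tag{8}$$

Consider one repetition of step 3. Thresholds never increase, and $\delta q<q_0+1\le k-2$. So Theorem IV.2(b) gives $\delta^2q\,\mathbb E\Lambda=O(\delta)g^*$.

Condition on $R$ and $\Lambda$. Let $g$ be the gain over $R$, and let $T$ be a best set of size $q$. By (1) and monotonicity,
$$f(s)-f(R)+g(T)\ge\frac q{k-2}\,g^*\ge(1-\delta)g^*.\tag{9}$$
We have $|U|\ge q+1$, and Theorem IV.2(a) shows that $\Lambda$ satisfies the hypothesis of Theorem III.5. Let $Y$ be the conditional expectation of $\max\{g(S_{\rm F}),g(S_{\rm G})\}$. Theorems III.5 and IV.2(c) give
$$\tfrac43Y\ge(1-O(\delta))g(T)+\tfrac1{36}\Xi(T)-\delta^2q\Lambda,\qquad \tfrac65Y\ge(1-O(\delta))g(T)-2\Xi(T).$$
Multiply the first inequality by $72$ and add the second. The overlap cancels, and we obtain
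$$Y\ge(\rho_0-O(\delta))\,g(T)-\delta^2q\Lambda,\qquad \rho_0=\frac{73}{96+6/5}=\frac{365}{486}>0.75102.$$

By (9), the better candidate of this repetition has expected gain at least $(\rho_0-O(\delta))g^*$ over $\{s\}$. This gain always lies in $[0,2g^*]$, since $k-1\le2(k-2)$. With probability at least $\delta/2$, it is therefore at least its mean minus $\delta g^*$.

Thus, except with probability $1/(2n)$, some candidate has gain at least $(\rho_0-O(\delta))g^*$. Step 4 loses only a further factor $1-2\delta$. Now fix $\delta$ so small that the returned set has gain at least $0.751\,g^*$. Together with Section II-D, the failure probability is at most $1/n$.

Put $\rho=0.751(1-2/k)$. By (8),
$$f(S_k)\le(1-\rho)f(s)+\rho f(S^*)\le(1-\rho)(1+\epsilon)f(u^*)+\rho f(S^*).$$
This is the stated inequality. ∎

The new factor exceeds $1-\frac k{k-1}\frac1{\mathrm e}$ by at least $0.118-1.135/k$, which is positive for $k\ge10$. For $k\le9$, Theorem V.1 does not improve on [1], [2]. However, exhaustive search takes polynomial time for bounded $k$. So every constant $\rho<0.751$ is achievable in (3), in randomized polynomial time, for all $k$.

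## VI. Related Work

**Selection of grounded nodes.** The same objective arises in subset selection for Gaussian free fields [9], in active learning [10], and in Nyström approximation of inverse Laplacians [11]. The greedy guarantees for these matrices rest on diminishing returns. Colbrook [12] recently studied the limits of that property beyond M-matrices. Yalamanchili and Bhaskara [13] reduce the problem with one prescribed node to column subset selection. This bounds $f$ itself within a constant factor when the budget may be exceeded by a constant factor. We know of no published factor above $1-1/\mathrm e$ for (3) on general graphs with an exact budget.

**Random forests and determinantal sampling.** Avena and Gaudillière [14] showed that forest roots form a determinantal process, and proposed them as well-distributed nodes. The identity $\mathbb E\,\Gamma^S=\Gamma^x$ is a form of the expected projection formula used by Dereziński, Khanna and Mahoney [15], who also pass from random to fixed sample sizes. Determinantal rounding of fractional solutions appears in experimental design [16]. Lemma III.1 adapts these ideas. Lemma III.3 is in the spirit of perspective relaxations for sparse regression [17], which split a diagonal part from a quadratic form. Our splitting depends on the sampling distribution and retains a nonnegative off-diagonal part, which produces the overlap term.

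**Fast optimization.** Algorithm 2 is a multiplicative weights method [18]. The batching in Algorithm 3 follows decreasing-threshold greedy [19] and threshold sampling [20]. The new part of Section IV is the analysis in terms of overlap.

## VII. Conclusion

On connected unweighted graphs with $k\ge3$, we obtained the factor $0.751(1-2/k)$ for the resistance reduction in CFCM. The running time is nearly linear in $m$ and does not grow with $k$. Forest roots alone approach $3/4$ for large $k$. They do better when the optimal group has substantial overlap, and greedy selection does better when it has little. We have not optimized the constants, and the best polynomial-time factor remains open.
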